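\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Il}{\underline I}
\newcommand{\Iu}{\overline I}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Explicit Hopf--Cole Limits for Strongly Coupled Networks\\ with Nondegenerate Separable Gradient Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the total coupling $\gamma$ of a stochastic network diverges, its activity is expected to collapse onto a balanced state, where the net input vanishes. Qui\~ninao and Touboul studied this question for the mean-field equation of a one-dimensional model with separable coupling. They described subsequential limits of the Hopf--Cole transform $\gamma^{-1}\log\mu$ of the density as solutions of a stationary Hamilton--Jacobi equation, which does not determine them. We compute the limit, for the finite network as well as for its mean-field equation, in any dimension, with any number of populations, and however the population size $n$ and the coupling $\gamma$ diverge. We assume isotropic noise and a separable coupling. Its postsynaptic factor is a confining gradient with nondegenerate zeros. Its presynaptic factors have a uniformly positive sum, and are bounded if $n$ is finite. For independent initial states with a fixed positive density and finite moments, the limit is explicit and depends on the scaling only through $n/\gamma$. If the presynaptic factor distinguishes two stable states, the mean-field Hamilton--Jacobi equation describes the network if and only if $\gamma\ll n$. For general initial laws with uniformly bounded moments, we prove the collapse onto balance and determine the mean-field limit up to finitely many constants.
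\end{abstract}

\section{Introduction}

Macroscopic descriptions of gases, ecosystems and neural tissues usually rest on an averaging principle. Each agent receives many contributions whose size is inversely proportional to their number, and their sum approaches a deterministic field \cite{Sz}. Neural networks need not obey this scaling. Van Vreeswijk and Sompolinsky \cite{vVS} argued that, with synaptic weights of order $n^{-1/2}$, a network of size $n$ settles in a \emph{balanced regime} in which large inputs cancel. Weights of this order were later measured in cultured networks by Barral and Reyes \cite{BR}. The total coupling $\gamma$ then diverges with $n$, and one has to understand the two limits together.

Most rigorous results on strong coupling take $n\to\infty$ first. For FitzHugh--Nagumo neurons with electrical synapses, concentration of the mean-field solution was studied by Hopf--Cole methods in \cite{QT20}, and made quantitative in \cite{BF,Bl,BB}. For finite networks, MacLaurin and Vilanova \cite{MV1,MV2} derived the limiting dynamics on the balanced manifold when $\gamma=\sqrt n$ and the inputs depend only on presynaptic states.

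Our starting point is the paper of Qui\~ninao and Touboul \cite{QT}. They conjecture that a network with an attractive balanced regime collapses onto it in a time of order $1/\gamma$. Their main theorem concerns the one-dimensional mean-field equation
\begin{equation}\label{eq:QT}
\partial_t\mu=-\partial_x\big[(f(x)-\gamma I_t\,\alpha(x))\mu\big]+\frac{\sigma^2}{2}\partial_{xx}^2\mu,\qquad I_t=\int\beta\,d\mu_t .
\end{equation}
It states that, along subsequences, the input converges to some $I(t)$ and $\gamma^{-1}\log\mu$ converges to some viscosity solution of
\begin{equation}\label{eq:HJQT}
-I(t)\,\alpha(x)\,\partial_x\phi-\frac{\sigma^2}{2}|\partial_x\phi|^2=0,
\end{equation}
and that the mass concentrates on $\{\phi=0\}$. This leaves three questions open. The input $I(t)$ is not identified. Equation \eqref{eq:HJQT} has many solutions and says nothing about their evolution in time. Finally, the theorem does not apply to the network, for which the conjecture was formulated.

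We answer these questions under the additional, generic assumption that the zeros of $\alpha$ are nondegenerate. We also allow several populations and any dimension, provided that $\alpha$ is a gradient, which is automatic in dimension one. For finite networks we take $\beta$ bounded. The limiting input is constant in time. For initial laws that are fixed and spread out, the Hopf--Cole transform of the law of one neuron has an explicit limit whenever $n,\gamma\to\infty$ and $n/\gamma\to\theta\in[0,\infty]$. Unstable zeros make this limit depend on time. If $\beta$ distinguishes two stable zeros, it also depends on $\theta$, and \eqref{eq:HJQT} holds only for $\theta=\infty$.

The ingredients of the formula are classical. The cost of moving between two points is the quasi-potential of Freidlin and Wentzell \cite{FW}, which we write with the Agmon distance, as in the analysis of the Witten Laplacian \cite{Wi,HS}. The cost of remaining near an unstable equilibrium goes back to Kifer \cite{Ki}, and appears in the expansions of Donsker--Varadhan functionals in \cite{DM,LLM}. Related selection problems for stationary Hamilton--Jacobi equations are treated in \cite{AIPS,MNT,GH}. These works concern a single equation with prescribed coefficients. Mean-field and small-noise limits were combined in \cite{HT,Or,BC}. In particular, Herrmann and Tugaut \cite{HT} proved that the rate function of a tagged particle converges to its mean-field counterpart. Those results hold on bounded time intervals, which correspond here to times of order $1/\gamma$. We need times of order one, and estimates that survive a random input correlated with the neuron's own noise.

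Section~\ref{sec:frame} sets out the model. Section~\ref{sec:ex} presents an example, and section~\ref{sec:view} explains the mechanism informally. The results are stated in section~\ref{sec:res} and discussed in section~\ref{sec:disc}. The proofs occupy Appendices~\ref{app:A}--\ref{app:C}.

\section{Mathematical framework}\label{sec:frame}

We consider $P$ populations of $n$ neurons with states in $\R^d$. A neuron of population $q$ in state $y$ acts on a neuron of population $p$ in state $x$ through the drift $-\frac{\gamma}{n}\nabla\Lambda_p(x)\beta_{pq}(y)$. Thus
\begin{equation}\label{eq:net}
dx^{p,i}_t=\big(f_p(x^{p,i}_t)-\gamma I^p_t\,\nabla\Lambda_p(x^{p,i}_t)\big)\,dt+\sigma_p\,dW^{p,i}_t,
\qquad I^p_t=\sum_{q=1}^P\int\beta_{pq}\,d\nu^q_t,
\end{equation}
where $\nu^q_t=\frac1n\sum_j\delta_{x^{q,j}_t}$, the $\sigma_p$ are positive numbers, and the $W^{p,i}$ are independent $d$-dimensional Brownian motions.

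We include the mean-field system as the case $n=\infty$. There is then one process $x^{q,1}$ per population, $\nu^q_t$ is its law, and our statements apply to any solution whose inputs are locally bounded in time. Equation \eqref{eq:QT} is the Fokker--Planck equation for $d=P=1$, $n=\infty$ and $\Lambda'=\alpha$.

We use the following hypotheses, for all $p$ and $q$.
\begin{itemize}
\item[(H1)] \emph{Confinement.} The map $f_p$ is locally Lipschitz and $\Lambda_p$ is $C^2$. There are $a,C,R_0>0$ such that $x\cdot f_p(x)\le C|x|^2$ and $x\cdot\nabla\Lambda_p(x)\ge a|x|^2$ for $|x|\ge R_0$.
\item[(H2)] \emph{Presynaptic factors.} The $\beta_{pq}$ are locally Lipschitz, and $\sum_q\inf\beta_{pq}\ge\Il>0$. They are bounded if $n<\infty$, and of at most polynomial growth if $n=\infty$. Individual factors may have either sign.
\item[(H3)] \emph{Initial states.} They are independent of one another and of the noises, with law $\mu^p_0$ in population $p$. These laws may depend on $(n,\gamma)$, and each of their moments is bounded uniformly.
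\item[(H4)] \emph{Nondegeneracy.} The Hessian of $\Lambda_p$ is invertible at each critical point.
\end{itemize}
By Sard's theorem, (H4) holds for $\Lambda_p(x)+v\cdot x$ for almost every $v\in\R^d$.

Let $Z_p$ be the set of critical points of $\Lambda_p$. Since $I^p>0$, the balanced regime of \cite{QT} consists of the families of measures carried by $Z_1,\dots,Z_P$. Under (H4) the set $Z_p$ is finite. We write $Z^0_p$ for the set of local minima, and $\A_z$ for the basin of $z\in Z_p^0$ under the flow of $-\nabla\Lambda_p$.

We call the initial laws \emph{spread} if they do not depend on $(n,\gamma)$, are absolutely continuous, and the support of $\mu^p_0$ contains $Z_p$. Nondegenerate Gaussian laws are an example. Under (H4), the weights
\[
m^p_z=\mu^p_0(\A_z),\qquad z\in Z^0_p,
\]
are then positive. They sum to one, because the stable manifolds of the other critical points have Lebesgue measure zero.

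We set $\eps=1/\gamma$. For $t>0$ the state $x^{p,1}_t$ has a continuous density $\mu^p(t,\cdot)$ (Lemma~\ref{lem:harnack}), whose Hopf--Cole transform is
\[
\phi^p_{n,\gamma}(t,x)=\eps\log\mu^p(t,x).
\]
The notation $n,\gamma\to\infty$ refers to an arbitrary sequence along which both parameters diverge, with $n=\infty$ allowed.

We now define the costs that describe the limit, omitting the index $p$. Let
\[
D(y,x)=\inf\int_0^1|\nabla\Lambda(\xi_u)|\,|\dot\xi_u|\,du,\qquad
V(y,x)=\frac{D(y,x)+\Lambda(x)-\Lambda(y)}{\sigma^2},
\]
where the infimum is over polygonal paths from $y$ to $x$. Both functions are locally Lipschitz. We have $D(y,x)\ge|\Lambda(x)-\Lambda(y)|$, so $V\ge0$. Following the gradient flow gives
\begin{equation}\label{eq:basin}
V(x,z)=0,\qquad V(z,x)=\frac{2}{\sigma^2}\big(\Lambda(x)-\Lambda(z)\big)\qquad\text{for }x\in\A_z .
\end{equation}
If $d=1$, then $V(y,x)$ is $2/\sigma^2$ times the total ascent of $\Lambda$ on the way from $y$ to $x$.

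For $z\in Z$, let $\lambda_z$ be the sum of the absolute values of the negative eigenvalues of $\nabla^2\Lambda(z)$. Under (H4), $\lambda_z=0$ exactly when $z\in Z^0$. We put
\begin{equation}\label{eq:GK}
G(t,x)=\min_{z\in Z}\big[\lambda_zt+V(z,x)\big],\qquad
K(t,y,x)=\min_{z\in Z}\big[V(y,z)+\lambda_zt+V(z,x)\big].
\end{equation}

\section{Asymptotic behavior of a network with two stable voltages}\label{sec:ex}

Take $d=P=1$, $\sigma=1$, $\alpha(x)=x^3-x$, any $f$ satisfying (H1), and standard Gaussian initial states. Let $\beta$ be a sigmoid satisfying (H2), with $\beta(-1)=1$ and $\beta(1)=3$. Half of the neurons settle near each of $\pm1$, so the input tends to $2$ for every scaling. Here $\lambda_0=1$ and
\[
G(t,x)=\begin{cases}\min\{t,\ \tfrac12(x^2-1)^2\},&|x|\le1,\\[2pt] \tfrac12(x^2-1)^2,&|x|\ge1.\end{cases}
\]
Theorem~\ref{th:main} below gives
\[
\phi_{n,\gamma}\longrightarrow
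\begin{cases}
-2G&\text{if }\gamma\ll n,\text{ including }n=\infty,\\
-2G+\theta\log\cosh(G/\theta)&\text{if }n/\gamma\to\theta\in(0,\infty),\\
-G&\text{if }\gamma\gg n.
\end{cases}
\]
Two features stand out. First, the profile has a plateau around the unstable voltage, which sinks and disappears at $t=1/2$. The flat branch $\partial_x\phi=0$ of \eqref{eq:HJQT} is therefore realized. Second, the scalings $\gamma=\sqrt n$ and $\gamma=n$ lead to the same balanced state but to different profiles, and only the first agrees with the mean-field equation.

\section{An informal viewpoint on the double limit}\label{sec:view}

This section is heuristic and is not used in the proofs.

\subsection{One neuron with a constant input}
Suppose that $I_t\equiv J$. In the fast time $\gamma t$, the neuron is a gradient diffusion with noise of variance $\eps\sigma^2$. Moving from $y$ to $x$ has probability about $e^{-\gamma JV(y,x)}$ and takes a negligible part of the available time. The rest must be spent near critical points. Waiting near $z$ until time $t$ has probability about $e^{-\gamma J\lambda_zt}$, because the flow expands volume in the unstable directions. Traveling and waiting thus have costs of the same order, and optimizing gives $JK(t,y,x)$. If the initial law is spread, the neuron may start at any $z$ at no cost, and $K$ reduces to $G$.

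\subsection{The input of a finite network}
Displacing a fixed fraction of the neurons by noise costs an exponent of order $n\gamma$, which is prohibitive on the scale $\gamma$. By contrast, an atypical allocation of the initial states among the basins costs only an exponent of order $n$. The input therefore freezes at a random value $J$, and the density should behave like $\E\,e^{-\gamma JG}$. When $\gamma$ is at least of order $n$, this expectation is dominated by the rare networks whose input is weak.

\section{Theoretical results}\label{sec:res}

The first theorem establishes the collapse onto balance. Because of the noise, this must be understood as convergence of the distance to the balanced regime. We denote the bounded Lipschitz distance by $d_{BL}$.

\begin{theorem}\label{th:collapse}
Assume (H1)--(H3), and fix $T,\delta>0$ and a population $p$.
\begin{itemize}
\item[(i)] There is $C$ such that, for all large $\gamma$ and all $1\le n\le\infty$,
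\[
\int_0^T\P\big(\dist(x^{p,1}_t,Z_p)\ge\delta\big)\,dt\le\frac C\gamma .
\]
\item[(ii)] Assume also (H4), and let $s\in(0,T)$ and $M>0$. For $n$ and $\gamma$ large, with probability at least $1-e^{-M\gamma}$, there is a probability measure $\pi$ on $Z^0_p$ such that $d_{BL}(\nu^p_t,\pi)\le\delta$ for all $t\in[s,T]$.
\item[(iii)] Assume (H4) and that the initial laws are spread. There is $L$ such that, as $n,\gamma\to\infty$,
\[
\P\Big(\sup_{L/\gamma\le t\le T}d_{BL}\Big(\nu^p_t,\sum_{z\in Z_p^0}m^p_z\delta_z\Big)>\delta\Big)\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

For $g\ge0$, define
\begin{equation}\label{eq:F}
F_p(\theta,m,g)=
\begin{cases}
\displaystyle-g\sum_q\sum_{z\in Z^0_q}m^q_z\,\beta_{pq}(z),&\theta=\infty,\\[6pt]
\displaystyle\theta\sum_q\log\sum_{z\in Z^0_q}m^q_z\,e^{-\beta_{pq}(z)g/\theta},&0<\theta<\infty,\\[6pt]
\displaystyle-g\sum_q\min_{z\in Z^0_q}\beta_{pq}(z),&\theta=0.
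\end{cases}
\end{equation}
This function is jointly continuous in $\theta\in[0,\infty]$, in the positive probability vectors $m^q$, and in $g$. Our main result is the following.

\begin{theorem}\label{th:main}
Assume (H1)--(H4) and that the initial laws are spread. As $n,\gamma\to\infty$,
\[
\phi^p_{n,\gamma}(t,x)-F_p\big(n/\gamma,\,m,\,G_p(t,x)\big)\longrightarrow0
\]
locally uniformly on $(0,\infty)\times\R^d$. In particular, if $n/\gamma\to\theta\in[0,\infty]$, the whole sequence converges to $F_p(\theta,m,G_p)$.
\end{theorem}

If the initial laws vary freely with $\gamma$, as in \cite{QT}, there need not be a single limit. In the mean-field case they can influence the outcome only through finitely many numbers.

\begin{theorem}\label{th:mf}
Assume (H1)--(H4), let $n=\infty$, and fix $p$. There are bounded families of numbers $J_\gamma\ge\Il$ and $c_{z,\gamma}\ge0$, $z\in Z_p$, with $\min_zc_{z,\gamma}\to0$, such that as $\gamma\to\infty$,
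\[
I^p_t-J_\gamma\to0,\qquad
\phi^p_{\infty,\gamma}(t,x)+\min_{z\in Z_p}\Big[c_{z,\gamma}+J_\gamma\big(\lambda_zt+V_p(z,x)\big)\Big]\to0,
\]
locally uniformly in $t>0$ and $x\in\R^d$. Hence $(I^p,\phi^p_{\infty,\gamma})$ converges locally uniformly along subsequences. In every limit $(J,\phi)$ the input $J$ is constant, and for each $t>0$ the function $\phi(t,\cdot)$ is a viscosity solution of
\begin{equation}\label{eq:HJ}
-J\,\nabla\Lambda_p\cdot\nabla\phi-\frac{\sigma_p^2}{2}|\nabla\phi|^2=0 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Assume (H1)--(H4), and let $n,\gamma\to\infty$.
\begin{itemize}
\item[(i)] Suppose that each $\Lambda_q$ has a single critical point $z_q$, and put $J=\sum_q\beta_{pq}(z_q)$. Then $\phi^p_{n,\gamma}\to-2J\sigma_p^{-2}(\Lambda_p-\Lambda_p(z_p))$ locally uniformly on $(0,\infty)\times\R^d$, for all initial laws satisfying (H3) and every scaling.
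\item[(ii)] Suppose that the initial laws are spread and that $n/\gamma\to\theta$. Let $J=\sum_q\sum_zm^q_z\beta_{pq}(z)$ be the limit in probability of $I^p_t$, $t>0$. The limit of $\phi^p_{n,\gamma}$ solves \eqref{eq:HJ} if and only if $\theta=\infty$ or each $\beta_{pq}$ is constant on $Z^0_q$.
\end{itemize}
\end{corollary}

Let us compare these statements with \cite[Theorem~5.2]{QT}. Its hypotheses, including the positive lower bound on $\beta$ specified in its appendix, imply (H1)--(H3) with $d=P=1$ and $n=\infty$. For instance, the bound $\eps\log\mu_0\le B-Ax^2$ gives uniform Gaussian tails. Hypothesis (H4) is not assumed there. Under (H4), Theorem~\ref{th:mf} contains the conclusions of that theorem. Without (H4), we prove only the concentration estimate of Theorem~\ref{th:collapse}(i).

We do not use the estimates of \cite{QT}. Compactness of the input is derived there under the further condition $\beta'\alpha\ge1/C$ on $\R$, which fails at any zero of $\alpha$. Our proof has three steps.
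\begin{itemize}
\item Appendix~\ref{app:A} shows that a neuron is confined, and is trapped by the minima, whatever adapted input it receives.
\item Appendix~\ref{app:B} shows that $JK$ is the transition cost for every adapted input that stays close to $J$. The main tool is a barrier that accounts for traveling and waiting at once.
\item Appendix~\ref{app:C} applies this barrier to many neurons simultaneously. It follows that the input freezes, up to an event that is negligible on the exponential scale $\gamma$. We then average over the frozen value.
\end{itemize}

\section{Discussion and conclusion}\label{sec:disc}

For the networks considered here, with spread initial laws, the balanced state does not depend on how $n$ and $\gamma$ diverge. The probabilities of departures from it can depend on the scaling. With several stable states that transmit differently, the mean-field equation predicts their exponent correctly exactly when the individual weights $\gamma/n$ vanish. This includes the scaling of van Vreeswijk and Sompolinsky. For weights of order one or larger, it underestimates these probabilities by an exponential factor.

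We have not settled the conjecture of \cite{QT} for general couplings. Separability keeps the equilibria fixed when the distribution changes. Without it one also needs stability of collective perturbations, as MacLaurin and Vilanova point out \cite{MV2}. Non-gradient postsynaptic factors, degenerate noise, and the Hopf--Cole limit for degenerate critical points also remain outside our results.

\appendix

\section{A priori bounds for an arbitrary input}\label{app:A}

Fix $T>0$. All balls are closed, and $B_R=B(0,R)$. Each neuron of \eqref{eq:net} solves an equation
\begin{equation}\label{eq:one}
dX_t=\big(f(X_t)-\gamma I_t\nabla\Lambda(X_t)\big)\,dt+\sigma\,dW_t,
\end{equation}
where $W$ is a Brownian motion for a filtration $(\F_t)$, and $I_t\ge\Il$ is progressively measurable and locally bounded. In Appendices~\ref{app:A} and~\ref{app:B} the input is otherwise arbitrary. Constants, and the meaning of ``$\gamma$ large'', depend on it only through the stated bounds. Statements conditional on $\F_0$ may be applied at any later deterministic time, and on any $\F_0$-event on which their hypotheses hold.

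For a continuous process $\M$, let $\osc(\M)$ be the supremum of $|\M_v-\M_u|$ over $u,v\in[0,T]$ with $|v-u|\le\eps$. Suppose that $\M$ is a real martingale with $d\langle\M\rangle\le\sigma^2dt$. Cutting $[0,T]$ into intervals of length $\eps$ and using the exponential martingale inequality at level $r/3$ gives
\begin{equation}\label{eq:osc}
\P(\osc(\M)\ge r)\le2(\gamma T+1)\,e^{-\gamma r^2/(18\sigma^2)} .
\end{equation}

\begin{lemma}\label{lem:conf}
Assume (H1), and that each moment of $X_0$ is bounded uniformly. Then:
\begin{itemize}
\item[(a)] $\sup_{t\le T}\E|X_t|^k\le C_k$ for every $k$ and $\gamma$ large;
\item[(b)] given $s,M>0$, there is $R$ such that $\P(\sup_{[s,T]}|X|\ge R)\le e^{-M\gamma}$ for $\gamma$ large;
\item[(c)] $\int_0^T\P(\dist(X_t,Z)\ge\delta)\,dt\le C_\delta\,\eps$ for every $\delta>0$ and $\gamma$ large.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and convex, with $\chi=0$ on $[0,R_0]$ and $\chi'=1$ on $[R_0+1,\infty)$. Put $Y=\chi(|X|)$ and $b=a\Il/2$. Since $\chi(r)\le r\chi'(r)$, It\^o's formula and (H1) give, for $\gamma$ large,
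\[
dY\le(-b\gamma Y+C)\,dt+d\M,\qquad d\langle\M\rangle\le\sigma^2dt,\quad \M_0=0.
\]
Consequently
\begin{equation}\label{eq:Y}
Y_t\le e^{-b\gamma t}Y_0+C\eps+\int_0^te^{-b\gamma(t-u)}\,d\M_u .
\end{equation}
The last integral equals $e^{-b\gamma t}\M_t+\int_0^tb\gamma e^{-b\gamma(t-u)}(\M_t-\M_u)\,du$. Moreover $|\M_t-\M_u|\le(1+\gamma(t-u))\osc(\M)$. Hence
\[
|X_t|\le e^{-b\gamma t}|X_0|+C(1+\osc(\M)),\qquad t\le T.
\]
Together with \eqref{eq:osc}, this proves (a). It also proves (b), because $\P(|X_0|\ge e^{b\gamma s})\le C_ke^{-kb\gamma s}$ for every $k$.

For (c), take expectations in \eqref{eq:Y}. Since $Y\ge1$ outside $B_{R_0+2}$, the expected time spent outside this ball is at most $C\eps$. Next, let $\vartheta$ be smooth, nondecreasing and constant near $+\infty$, with $\vartheta'=1$ on $\Lambda(B_{R_0+2})$. By (H1), $\vartheta\circ\Lambda$ is constant outside a compact set. It\^o's formula therefore gives
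\[
\gamma\Il\;\E\int_0^T\vartheta'(\Lambda(X_t))\,|\nabla\Lambda(X_t)|^2\,dt\le C .
\]
Finally, $|\nabla\Lambda|$ has a positive lower bound on $\{x\in B_{R_0+2}:\dist(x,Z)\ge\delta\}$.
\end{proof}

Part (c) is Theorem~\ref{th:collapse}(i). By (H2), together with part (a) when $n=\infty$, the inputs of \eqref{eq:net} are bounded on $[0,T]$ by a constant $\Iu$. From now on we assume (H1), (H4) and $\Il\le I_t\le\Iu$.

We shall use the following pathwise estimate. Let $\xi:[0,L]\to B_R$ satisfy $\xi_u=\xi_0-\int_0^uJ_v\nabla\Lambda(\xi_v)\,dv+w_u$, with $J_v\in[\Il,\Iu]$, and set
\[
e=\eps+|X_s-\xi_0|+\sup_{u\le L}|I_{s+\eps u}-J_u|+\sup_{u\le L}|\sigma(W_{s+\eps u}-W_s)-w_u| .
\]
Gronwall's lemma, applied until $X$ leaves $B_{R+1}$, gives
\begin{equation}\label{eq:gron}
\sup_{u\le L}|X_{s+\eps u}-\xi_u|\le C_{L,R}\,e\qquad\text{whenever }C_{L,R}\,e<1 .
\end{equation}

\begin{lemma}\label{lem:trap}
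Let $z\in Z^0$, let $\Gamma\subset\A_z$ be compact, and let $r>0$. There are $L,\delta>0$ such that, for $\gamma$ large, the following holds on $\{\osc(W)\le\delta\}$. If $X_s\in\Gamma$ for some $s$, then $|X_t-z|\le r$ for all $t\in[s+L\eps,T]$.
\end{lemma}

\begin{proof}
Reducing $r$ and enlarging $\Gamma$, we may assume $B(z,r)\subset\Gamma$. Let $\Phi$ be the flow of $-\nabla\Lambda$. Since $z$ is asymptotically stable, there is $L$ with $\Phi_v(\Gamma)\subset B(z,r/2)$ for all $v\ge\Il L$. Apply \eqref{eq:gron} on $[0,2L]$, stopping at time $T$ if necessary, with
\[
J_u=I_{s+\eps u},\qquad w=0,\qquad \xi_u=\Phi_{\int_0^uJ_v\,dv}(X_s).
\]
Here $e\le\eps+\sigma(2L+1)\delta$. For $\delta$ and $\eps$ small, we obtain $|X_t-z|\le r$ on $[s+L\eps,s+2L\eps]\cap[0,T]$. In particular $X_{s+L\eps}\in\Gamma$, and we iterate.
\end{proof}

\section{Analysis of the Hopf--Cole transform}\label{app:B}

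\subsection{A barrier for traveling and waiting}

\begin{lemma}\label{lem:barrier}
Let $h:\R^d\to\R$ satisfy $|h(x)-h(y)|\le D(x,y)$. Let $R>R_0$ and $\eta,\ell_0>0$. There is $\psi\in C^2(\R^d)$ with $|\psi-\sigma^{-2}(\Lambda+h)|\le\eta$ on $B_R$ and with the following property. For each sufficiently small $\rho>0$, define
\[
\ell=\lambda_z-\eta\ \text{ on }B(z,\rho),\ z\in Z,\qquad \ell=\ell_0\ \text{ elsewhere}.
\]
Then, for $\gamma$ large and all numbers $I\ge J\ge\Il$,
\begin{equation}\label{eq:barrier}
-\gamma I\,\nabla\Lambda\cdot\nabla\psi+\frac{\gamma J\sigma^2}{2}|\nabla\psi|^2+f\cdot\nabla\psi+\frac{\sigma^2}{2}\Delta\psi\le-\ell\qquad\text{on }B_R .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\kappa\in(0,1/4)$. We first flatten $h$ near $Z$. Let
\[
\vartheta(v)=\int_0^v\mathbf 1\{\dist(u,h(Z))>\kappa\}\,du .
\]
The function $\vartheta\circ h$ is within $2\kappa\,\#Z$ of $h$, and is constant on balls $B(z,2r_1)$, $z\in Z$, for some $r_1>0$. It is $1$-Lipschitz for $D$, so its gradient has norm at most $|\nabla\Lambda|$ almost everywhere. Away from $Z$, the function $|\nabla\Lambda|$ is continuous and positive. Mollifying at a small enough scale thus gives a smooth $h_1$, constant on each $B(z,r_1)$, such that
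\[
|h_1-h|\le C\kappa,\qquad|\nabla h_1|\le(1+\kappa)|\nabla\Lambda|\qquad\text{on }B_R .
\]

We next insert a small peak at each $z\in Z$. Let $A_z=\nabla^2\Lambda(z)$ and $|A_z|=(A_z^2)^{1/2}$, and put $Q_z(x)=\frac12(x-z)\cdot|A_z|(x-z)$. Then $|\nabla Q_z(x)|=|A_z(x-z)|$. By (H4), $Q_z$ is positive definite, and $|\nabla Q_z|\le(1+\kappa)|\nabla\Lambda|$ on disjoint balls $B(z,r_2)$ with $r_2<r_1$.

Choose a smooth $\zeta:[0,\infty)\to[-\kappa,0]$ with $0\le\zeta'\le1$ and $\zeta'(0)=1$. Take its support so small that each $\zeta\circ Q_z$ is supported in $B(z,r_2)$. Set
\[
h_2=(1-2\kappa)\Big(h_1-\sum_{z\in Z}\zeta\circ Q_z\Big),\qquad\psi=\sigma^{-2}(\Lambda+h_2).
\]
The gradients of the terms of $h_2$ have disjoint supports. On $B_R$ we therefore have $|\nabla h_2|\le(1-\kappa)|\nabla\Lambda|$. Also $|h_2-h|\le C\kappa$ there, with $C$ independent of $\kappa$.

In particular $\nabla\Lambda\cdot\nabla\psi\ge0$, so it suffices to prove \eqref{eq:barrier} for $I=J$. Its first two terms then add up to
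\begin{equation}\label{eq:strict}
\frac{\gamma J}{2\sigma^2}\big(|\nabla h_2|^2-|\nabla\Lambda|^2\big)\le-\frac{\gamma\Il\kappa}{2\sigma^2}|\nabla\Lambda|^2 .
\end{equation}
The last two terms form a continuous function that does not depend on $\gamma$. Its value at $z\in Z$ is
\[
\tfrac12\big(\tr A_z-(1-2\kappa)\tr|A_z|\big)=-\lambda_z+\kappa\tr|A_z| .
\]
Choose $\kappa$ with $C\kappa\le\sigma^2\eta$ and $\kappa\tr|A_z|\le\eta/2$ for all $z$. By continuity, \eqref{eq:barrier} holds on the balls $B(z,\rho)$ when $\rho$ is small. On the rest of $B_R$ it follows from \eqref{eq:strict} when $\gamma$ is large.
\end{proof}

Let $J$ be $\F_0$-measurable with $\Il\le J\le I_t$ for all $t$, and put $H_t=\gamma J\sigma\nabla\psi(X_t)\mathbf 1_{\{|X_t|\le R\}}$. On any interval $[u,v]$ during which $X$ stays in $B_R$, It\^o's formula and \eqref{eq:barrier} give
\begin{equation}\label{eq:expo}
\gamma J\Big(\psi(X_v)-\psi(X_u)+\int_u^v\ell(X_t)\,dt\Big)\le\int_u^vH_t\cdot dW_t-\frac12\int_u^v|H_t|^2dt .
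\end{equation}
The right-hand side is the logarithm of a stochastic exponential. This remains true when we add such inequalities over consecutive time intervals, or over neurons driven by independent noises.

\subsection{Lower bounds}

\begin{lemma}\label{lem:wait}
Let $z\in Z$ and $r,\eta>0$. There is $r'>0$ such that the following holds for $\gamma$ large. If $J\in[\Il,\Iu]$ and $I_u\le J$ for all $u$, then on $\{|X_0-z|\le r'\}$,
\[
\P\Big(\sup_{u\le t}|X_u-z|\le r\ \Big|\ \F_0\Big)\ge e^{-\gamma(J\lambda_zt+\eta)},\qquad t\le T .
\]
\end{lemma}

\begin{proof}
Choose $\kappa>0$ with $\Iu T\kappa(d+2)\le\eta/2$. Decompose $\nabla^2\Lambda(z)=A^+-A^-$ into its positive and negative parts, and set
\[
S=A^-+\kappa\,\mathrm{Id},\qquad\xi=x-z,\qquad Q(x)=\sigma^{-2}\,\xi\cdot S\xi,\qquad U=e^{-\gamma JQ}.
\]
For $I\in[\Il,J]$, let $\mathcal L=(f-\gamma I\nabla\Lambda)\cdot\nabla+\frac{\sigma^2}{2}\Delta$. Then
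\[
\frac{\mathcal LU}{\gamma JU}=\frac{2\gamma}{\sigma^2}\big(I\,\nabla\Lambda\cdot S\xi+J|S\xi|^2\big)-f\cdot\nabla Q-\lambda_z-\kappa d .
\]
The expression in parentheses is at least $I(\nabla\Lambda+S\xi)\cdot S\xi$. Near $z$,
\[
(\nabla\Lambda+S\xi)\cdot S\xi=\xi\cdot(A^++\kappa\,\mathrm{Id})(A^-+\kappa\,\mathrm{Id})\xi+o(|\xi|^2)\ge\tfrac12\kappa^2|\xi|^2 .
\]
We can therefore choose $b>0$, with $\Iu b\le\eta/2$, such that the ellipsoid $O=\{Q<b\}$ lies in $B(z,r)$ and
\[
\mathcal LU\ge\gamma JU\big(\gamma\sigma^{-2}\Il\kappa^2|\xi|^2-\lambda'\big)\quad\text{on }O,\qquad\lambda'=\lambda_z+\kappa(d+1).
\]

Let $\tilde U=U-e^{-\gamma Jb}$, which takes values in $[0,1]$ on $O$ and vanishes on $\partial O$. Where $b/2\le Q<b$, we have $\mathcal L\tilde U\ge0$ for $\gamma$ large. Where $Q\le b/2$, we have $\tilde U\ge(1-e^{-\gamma\Il b/2})U$. Hence $\mathcal L\tilde U\ge-\gamma J(\lambda'+\kappa)\tilde U$ on all of $O$ for $\gamma$ large.

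If $\tau$ is the exit time from $O$, then $e^{\gamma J(\lambda'+\kappa)(t\wedge\tau)}\tilde U(X_{t\wedge\tau})$ is a submartingale. On $\{Q(X_0)\le b/2\}$ we obtain
\[
e^{\gamma J(\lambda'+\kappa)t}\,\P(\tau>t\mid\F_0)\ge\tilde U(X_0)\ge\tfrac12e^{-\gamma Jb/2}.
\]
The choices of $\kappa$ and $b$ give the claim.
\end{proof}

\begin{lemma}\label{lem:travel}
Let $x,y\in\R^d$, $J\in[\Il,\Iu]$ and $r,\eta>0$. There are $L\ge0$ and $\delta>0$ such that the following holds for $\gamma$ large. If $|I_u-J|\le\delta$ for all $u$, then on $\{|X_0-y|\le\delta\}$,
\[
\P(|X_{L\eps}-x|\le r\mid\F_0)\ge e^{-\gamma(JV(y,x)+\eta)} .
\]
\end{lemma}

\begin{proof}
Take a path that nearly realizes $D(y,x)$. Parametrize it as $\xi:[0,L]\to\R^d$, with speed $|\dot\xi|=J(|\nabla\Lambda(\xi)|+\kappa)$, where $\kappa>0$. Let $w_u=\int_0^u(\dot\xi+J\nabla\Lambda(\xi))\,dv$. For a suitable choice of the path, and then of $\kappa$,
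\[
\frac1{2\sigma^2}\int_0^L|\dot w|^2\le\frac J{\sigma^2}\Big(\int_0^L(|\nabla\Lambda(\xi)|+\kappa)|\dot\xi|+\Lambda(x)-\Lambda(y)\Big)\le JV(y,x)+\frac\eta2 .
\]
Schilder's lower bound \cite[Chapter~3]{FW} states that, for each $\delta>0$,
\[
\liminf_{\eps\to0}\ \eps\log\P\Big(\sup_{u\le L}|\sigma W_{\eps u}-w_u|\le\delta\Big)\ge-\frac1{2\sigma^2}\int_0^L|\dot w|^2 .
\]
This event is independent of $\F_0$. On it, \eqref{eq:gron} gives $|X_{L\eps}-x|\le r$ when $\delta$ and $\eps$ are small.
\end{proof}

\subsection{The transition cost for a nearly constant input}

\begin{proposition}\label{prop:kernel}
Let $t_0\in(0,T)$, $R>R_0$ and $\eta>0$. For each sufficiently small $r>0$ there is $\delta>0$ such that the following holds for $\gamma$ large. Suppose that $J\in[\Il,\Iu]$ is $\F_0$-measurable and $|I_u-J|\le\delta$ for all $u\le T$. Then, for $t\in[t_0,T]$ and $x\in B_R$, on $\{X_0\in B_R\}$,
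\begin{align*}
\P\Big(|X_t-x|\le r,\ \sup_{u\le t}|X_u|\le R\ \Big|\ \F_0\Big)&\le e^{-\gamma(JK(t,X_0,x)-\eta)},\\
\P\big(|X_t-x|\le r\mid\F_0\big)&\ge e^{-\gamma(JK(t,X_0,x)+\eta)} .
\end{align*}
\end{proposition}

\begin{proof}
\textbf{First step: the upper bound.} Choose $\ell_0\ge\max_z\lambda_z$ with $\ell_0t_0\ge\sup K+\sup V$, the suprema being over times at most $T$ and points of $B_R$. Let $\eta'>0$. For each $z\in Z$, apply Lemma~\ref{lem:barrier} with accuracy $\eta'$ to $h=\mp D(z,\cdot)-\Lambda(z)$. This gives barriers $\psi^\mp_z$ with
\[
|\psi^-_z+V(\cdot,z)|\le\eta',\qquad|\psi^+_z-V(z,\cdot)|\le\eta'\qquad\text{on }B_R .
\]
Take $\rho$ admissible for all of them, and such that $V(z,\cdot)$ and $V(\cdot,z)$ are at most $\eta'$ on $B(z,\rho)$. Let $\tau_z$ be the minimum of $t$ and the hitting time of $B(z,\rho)$, and define
\[
\Theta_z=\psi^-_z(X_{\tau_z})-\psi^-_z(X_0)+\psi^+_z(X_t)-\psi^+_z(X_{\tau_z})+\int_0^t\ell(X_u)\,du .
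\]
Put $J'=\max(J-\delta,\Il)$ and $E=\{\sup_{u\le t}|X_u|\le R\}$. Applying \eqref{eq:expo} on $[0,\tau_z]$ and $[\tau_z,t]$ gives
\[
\E\big[e^{\gamma J'\Theta_z}\mathbf 1_E\mid\F_0\big]\le1 .
\]

We claim that, on $E$,
\begin{equation}\label{eq:Theta}
\max_z\Theta_z\ge K(t,X_0,X_t)-(6+T)\eta' .
\end{equation}
If the path visits some of the balls $B(z,\rho)$, take among them the one with the smallest $\lambda_z$. Then $\ell\ge\lambda_z-\eta'$ along the whole path, so
\[
\Theta_z\ge V(X_0,z)+V(z,X_t)-6\eta'+(\lambda_z-\eta')t .
\]
If it visits none, then $\Theta_z\ge\ell_0t_0-\sup V-2\eta'$ for every $z$. In both cases \eqref{eq:Theta} holds.

By Markov's inequality and the Lipschitz continuity of $K$, the probability to be estimated is at most
\[
\#Z\cdot\exp\big(-\gamma J'\,[K(t,X_0,x)-Cr-(6+T)\eta']\big).
\]
It suffices to take $\eta'$, $r$ and $\delta$ small.

\smallskip
\textbf{Second step: the lower bound.} Fix $r>0$, a point $(y_0,x_0,J_0)$ of $B_R^2\times[\Il,\Iu]$, and $z\in Z$. We make three choices, in the following order, each with error $\eta/8$.
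\begin{itemize}
\item Lemma~\ref{lem:travel}, from $z$ to $x_0$ with radius $r/2$, gives $L_2$ and $\delta_2$.
\item Lemma~\ref{lem:wait}, with radius $\delta_2$, gives $r'$.
\item Lemma~\ref{lem:travel}, from $y_0$ to $z$ with radius $r'$, gives $L_1$ and $\delta_1$.
\end{itemize}
Choose $\delta_0>0$ with $2\delta_0\le\min(\delta_1,\delta_2,r)$ and $2\delta_0\lambda_zT\le\eta/8$. Suppose that $|X_0-y_0|\le\delta_0$ and $|I_u-J_0|\le2\delta_0$ for all $u$. Apply the three estimates successively on $[0,L_1\eps]$, $[L_1\eps,t-L_2\eps]$ and $[t-L_2\eps,t]$. On the middle interval, use the upper bound $\min(J_0+2\delta_0,\Iu)$ for the input. For all $t\in[t_0,T]$ we obtain
\[
\P(|X_t-x_0|\le r/2\mid\F_0)\ge\exp\Big(-\gamma J_0\big[V(y_0,z)+\lambda_zt+V(z,x_0)\big]-\frac{\gamma\eta}2\Big).
\]

Reduce $\delta_0$ so that this holds for every $z$, and so that $JK(t,y,x)$ is within $\eta/2$ of $J_0K(t,y_0,x_0)$ on the $\delta_0$-neighborhood of $(y_0,x_0,J_0)$. The lower bound then holds when $(X_0,x,J)$ lies in this neighborhood and $\delta\le\delta_0$. Finitely many such neighborhoods cover $B_R^2\times[\Il,\Iu]$.
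\end{proof}

\subsection{From probabilities to densities}

We use the interior regularity theorem and Harnack's inequality for Fokker--Planck equations; see \cite[Chapters~6 and~8]{BKRS} and \cite{AS}. They state the following. Let $b$ be a measurable vector field with $|b|\le b_0$ on $(-2,2)\times\{|y|<3\}$. Any nonnegative locally finite measure that solves $\partial_\tau u=\frac{\sigma^2}2\Delta u-\operatorname{div}(bu)$ there, in the sense of distributions, has a continuous density $u$. Moreover $u(0,y)\le Cu(1,y')$ for $y,y'\in B_1$, where $C=C(d,\sigma,b_0)$.

\begin{lemma}\label{lem:harnack}
The law of $X_t$ has a density $\mu(t,x)$ that is continuous on $(0,T)\times\R^d$. For each $R$ there is $C\ge1$ with the following property. Let $r\in(0,1]$ and $k=\lceil r\gamma\rceil$. For $x\in B_R$, $t$ in a compact subset of $(0,T)$, and $\gamma$ large,
\[
C^{-k}\,\P(|X_{t-k\eps^2}-x|\le r)\le|B_r|\,\mu(t,x)\le C^k\,\P(|X_{t+k\eps^2}-x|\le r).
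\]
\end{lemma}

\begin{proof}
Let $\hat I(t,x)\in[\Il,\Iu]$ be a jointly measurable version of $\E[I_t\mid X_t=x]$. By It\^o's formula, the laws of $X_t$ solve the Fokker--Planck equation with drift $f-\gamma\hat I\nabla\Lambda$. Rescale space by $\eps$ and time by $\eps^2$. The new drift is bounded uniformly in $\gamma\ge1$ on the image of $B_{R+2}$.

The quoted result gives a continuous density. It represents the law at every time, since the laws are weakly continuous in $t$. It also gives $\mu(t',x')\le C\mu(t'+\eps^2,x'')$ for $x',x''\in B_{R+1}$ with $|x'-x''|\le\eps$. Iterating $k$ times along a segment yields
\[
C^{-k}\mu(t-k\eps^2,x')\le\mu(t,x)\le C^k\mu(t+k\eps^2,x'),\qquad x'\in B(x,r).
\]
It remains to integrate in $x'$.
\end{proof}

\section{The joint limit of large size and large coupling}\label{app:C}

We return to the network \eqref{eq:net} and assume (H1)--(H4).

\subsection{Freezing of the input}

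Fix $s\in(0,T)$, $\delta>0$, and a compact set $\Gamma_z\subset\A_z$ for each minimum of each population. We call a neuron \emph{settled} if it stays within $\delta$ of a single minimum throughout $[s,T]$, and if this minimum is $z$ whenever its initial state lies in $\Gamma_z$.

\begin{lemma}\label{lem:freeze}
Let $M>0$. For $n<\infty$ and $\gamma$ both large, with probability at least $1-e^{-M\gamma}$, each population contains at least $(1-\delta)n$ settled neurons. For $n=\infty$, each $x^{q,1}$ is settled with probability tending to one.
\end{lemma}

\begin{proof}
It suffices to treat one population. We may enlarge each $\Gamma_z$ so that it is a neighborhood of $z$. Let $L$ and $\delta_1$ be given by Lemma~\ref{lem:trap} for all the $\Gamma_z$, with radius $\delta$. Let $R>R_0$ be given by Lemma~\ref{lem:conf}(b) for the time $s/3$ and the exponent $M+2$.

Choose $\lambda_*>0$ with $\lambda_*\le\lambda_z$ for all $z\in Z\setminus Z^0$. Apply Lemma~\ref{lem:barrier} with $h=-\Lambda$, $\ell_0=\lambda_*$, and $\eta$ so small that
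\[
(\lambda_*-\eta)s/3-2\eta\ge\lambda_*s/6 .
\]
The resulting barrier satisfies $|\psi|\le\eta$ on $B_R$. Take $\rho$ small enough that $B(z,\rho)\subset\Gamma_z$ for $z\in Z^0$. We say that a neuron is
\begin{itemize}
\item \emph{noisy} if its Brownian motion satisfies $\osc(W)>\delta_1$;
\item \emph{far} if it is outside $B_R$ at some time in $[s/3,T]$;
\item \emph{slow} if it stays in $B_R\setminus\bigcup_{z\in Z^0}B(z,\rho)$ throughout $[s/3,2s/3]$.
\end{itemize}
Once $L\eps\le s/3$, Lemma~\ref{lem:trap} shows that a neuron of none of these types is settled.

By Markov's inequality, the probability that at least $\delta n/3$ neurons are far is at most $3\delta^{-1}e^{-(M+2)\gamma}$.

Now fix a set of $k$ neurons. By \eqref{eq:osc} and independence, they are all noisy with probability at most $e^{-c\gamma k}$, for some $c>0$ and $\gamma$ large. To bound the probability that they are all slow, add the inequalities \eqref{eq:expo} for these neurons on $[s/3,2s/3]$, with $J=\Il$. On this event the left-hand side is at least $\gamma\Il k\lambda_*s/6$. The exponential of the right-hand side has mean one, because the Brownian motions are independent. So this probability is also at most $e^{-c\gamma k}$, after reducing $c$.

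By a union bound over subsets, the probability of having at least $\delta n/3$ noisy neurons, or at least $\delta n/3$ slow ones, is at most $2^{n+1}e^{-c\gamma\delta n/3}$. This is less than $e^{-(M+2)\gamma}$ when $n$ and $\gamma$ are both large. For $n=\infty$, use the same estimates with $k=1$.
\end{proof}

Lemma~\ref{lem:freeze} implies that, for all $\delta,M>0$ and for $n,\gamma$ large,
\begin{equation}\label{eq:frozen}
\P\Big(\sup_{s\le t\le T}|I^p_t-I^p_s|>\delta\Big)\le e^{-M\gamma}.
\end{equation}
For $n<\infty$, this holds because the $\beta_{pq}$ are bounded and continuous. For $n=\infty$ the input is deterministic, and the supremum tends to zero by the uniform integrability in Lemma~\ref{lem:conf}(a).

\begin{proof}[Proof of Theorem~\ref{th:collapse}]
Part (i) is Lemma~\ref{lem:conf}(c). For (ii), apply Lemma~\ref{lem:freeze} with $\delta/3$, and let $\pi$ be the distribution of the minima attached to the settled neurons.

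For (iii), let $\delta'>0$ and choose $\Gamma_z$ with $\mu^p_0(\Gamma_z)\ge m^p_z-\delta'$. By Lemma~\ref{lem:trap}, a neuron that starts in $\Gamma_z$ and is not noisy stays within $\delta'$ of $z$ on $[L\eps,T]$. In probability, the proportion of noisy neurons tends to zero, and the proportion starting in $\Gamma_z$ tends to $\mu^p_0(\Gamma_z)$. It suffices to take $\delta'$ small. For $n=\infty$, read probabilities for proportions in both arguments.
\end{proof}

\subsection{Identification of the limit}

We fix $p$, omit it from the notation where possible, and write $X=x^{p,1}$.

\begin{proposition}\label{prop:restart}
For $s>0$, let
\[
\Psi_s(t,x)=\eps\log\E\exp\big(-\gamma I_s\,K(t-s,X_s,x)\big).
\]
As $n,\gamma\to\infty$, we have $\phi_{n,\gamma}-\Psi_s\to0$ locally uniformly on $(s,\infty)\times\R^d$.
\end{proposition}

\begin{proof}
Let $(t,x)$ range over a set $[s+t_0,T]\times B_{R_1}$ with $t_0>0$. By Lemma~\ref{lem:conf}(a), $X_s$ lies in a fixed ball with probability at least $1/2$. Hence $\Psi_s\ge-M$ on this set, for some constant $M$. Choose $R>\max(R_0,R_1)$ such that $\P(\sup_{[s,T]}|X|\ge R)\le e^{-(M+2)\gamma}$.

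Given $\eta\in(0,1)$, take $r\le\eta$ and $\delta$ from Proposition~\ref{prop:kernel}. Let $\tilde X$ solve \eqref{eq:one} on $[s,T]$, starting from $X_s$, with the same noise and with $I_t$ replaced by its projection onto $[I_s-\delta,I_s+\delta]$. By \eqref{eq:frozen} and pathwise uniqueness, $\tilde X=X$ outside an event of probability at most $e^{-(M+2)\gamma}$.

Apply Proposition~\ref{prop:kernel} to $\tilde X$ at time $s$, with $J=I_s$, and take expectations. Since $K\ge0$, we obtain
\[
e^{\gamma(\Psi_s-\eta)}-2e^{-(M+2)\gamma}\le\P(|X_t-x|\le r)\le e^{\gamma(\Psi_s+\eta)}+2e^{-(M+2)\gamma}.
\]
Thus $|\eps\log\P(|X_t-x|\le r)-\Psi_s(t,x)|\le2\eta$ for $n,\gamma$ large.

The function $\Psi_s$ is Lipschitz in $t$, with constant $\Iu\max_z\lambda_z$. Lemma~\ref{lem:harnack} therefore gives
\[
|\phi_{n,\gamma}-\Psi_s|\le2\eta+r\log C+o(1)
\]
on compact subsets of $(s+t_0,T)\times B_{R_1}$. Since $r\le\eta$ and $\eta$ is arbitrary, the proof is complete.
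\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $(t,x)$ range over a compact subset of $(0,T)\times\R^d$. Take $s,\delta>0$ small and write $g=G(t-s,x)$. Below, $C$ does not depend on $s$ or $\delta$, and the terms $o(1)$ are uniform in $(t,x)$.

\smallskip
\textbf{First step: comparison with independent sums.} Choose $\Gamma_z$ with $\mu^q_0(\Gamma_z)\ge m^q_z-\delta$ for $z\in Z_q^0$. Let $\beta^\pm_q=\beta_{pq}(z)$ on $\Gamma_z$. Outside these sets, let $\beta^+_q$ be the maximum and $\beta^-_q$ the minimum of $\beta_{pq}$ over $Z^0_q$. Define the $\F_0$-measurable variables
\[
J^\pm=\sum_q\int\beta^\pm_q\,d\nu^q_0\ \ge\ \Il .
\]
Apply Lemma~\ref{lem:freeze} with a smaller tolerance, as in the derivation of \eqref{eq:frozen}. For every $M$, and for $n,\gamma$ large,
\begin{equation}\label{eq:sandwich}
\P\big(J^--\delta\le I_s\le J^++\delta\big)\ge1-e^{-M\gamma}.
\end{equation}
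By independence of the initial states,
\begin{equation}\label{eq:laplace}
\eps\log\E\,e^{-\gamma gJ^\pm}=F(n/\gamma,m^\pm,g).
\end{equation}
Here $m^\pm$ gives mass $\mu^q_0(\Gamma_z)$ to $z$, and assigns the remaining mass of population $q$ to a maximizer, respectively a minimizer, of $\beta_{pq}$ on $Z^0_q$. In particular $|m^\pm-m|\le C\delta$. The identity also holds for $n=\infty$, where $J^\pm$ are deterministic. Its two sides are bounded, so the exceptional event in \eqref{eq:sandwich} is negligible below once $M$ is large.

\smallskip
\textbf{Second step: the upper bound.} Since $V\ge0$, we have $K(t-s,X_s,x)\ge g$. By \eqref{eq:sandwich} and \eqref{eq:laplace},
\[
\Psi_s(t,x)\le F(n/\gamma,m^-,g)+C\delta+o(1).
\]

\smallskip
\textbf{Third step: the lower bound.} Let $z\in Z$ attain the minimum that defines $g$. Choose $r$ such that $V(\cdot,z)\le\delta$ on $B(z,r)$. On $E_1=\{|X_s-z|\le r\}$ we then have $K(t-s,X_s,x)\le g+\delta$. Lemma~\ref{lem:wait}, with $J=\Iu$, gives $r'$ such that
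\[
\P(E_1\mid\F_0)\ge e^{-\gamma(\Iu\lambda_zs+\delta)}\qquad\text{on }E_0=\{|X_0-z|\le r'\}.
\]
Together with \eqref{eq:sandwich}, this yields
\[
e^{\gamma\Psi_s(t,x)}\ge e^{-C\gamma(s+\delta)}\,\E\big[e^{-\gamma gJ^+}\mathbf 1_{E_0}\big]-e^{-M\gamma}.
\]
Changing $X_0$ alone changes $J^+$ by at most $C/n$. By independence,
\[
\E\big[e^{-\gamma gJ^+}\mathbf 1_{E_0}\big]\ge e^{-C\gamma/n}\,\P(E_0)\,\E\,e^{-\gamma gJ^+}.
\]
Since the initial laws are spread, $\P(E_0)$ is a positive constant. There are finitely many choices of $z$, and $n\to\infty$, so
\[
\Psi_s(t,x)\ge F(n/\gamma,m^+,g)-C(s+\delta)-o(1).
\]

Finally, $|g-G(t,x)|\le Cs$. We apply Proposition~\ref{prop:restart} and then let $s,\delta\to0$. This is legitimate because $F$ is uniformly continuous for $\theta\in[0,\infty]$, weights near $m$, and bounded $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mf}]
The input is now deterministic. Put
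\[
c_z(s)=-\eps\log\E\,e^{-\gamma I_sV(X_s,z)} .
\]
The maximum of $\#Z$ positive numbers is within a factor $\#Z$ of their sum. Hence
\[
\Psi_s(t,x)=-\min_{z\in Z}\Big[c_z(s)+I_s\big(\lambda_z(t-s)+V(z,x)\big)\Big]+O(\eps).
\]
By Lemma~\ref{lem:conf}(a), $0\le c_z(s)\le C$ uniformly for $s\le1$. For fixed $s$, Lemma~\ref{lem:freeze} gives $\min_zc_z(s)\to0$.

By Proposition~\ref{prop:restart}, \eqref{eq:frozen} and a diagonal argument, we can choose $s_\gamma\to0$ so slowly that the following all tend to zero:
\[
\min_zc_z(s_\gamma),\qquad\sup_{s_\gamma\le t\le1/s_\gamma}|I_t-I_{s_\gamma}|,\qquad\sup_{[2s_\gamma,1/s_\gamma]\times B_{1/s_\gamma}}|\phi_{\infty,\gamma}-\Psi_{s_\gamma}| .
\]
The asymptotic formulas follow with $J_\gamma=I_{s_\gamma}$ and $c_{z,\gamma}=c_z(s_\gamma)$. These numbers are bounded, which gives convergence along subsequences.

Let $(J,\phi)$ be a limit and fix $t$. The function $v=-\sigma^2\phi(t,\cdot)/J-\Lambda$ is a minimum of functions $D(z,\cdot)+\text{constant}$, with $z\in Z$. Each of them solves the eikonal equation $|\nabla v|=|\nabla\Lambda|$ in the viscosity sense. This is the usual property of a distance function away from $z$, and at $z$ both gradients vanish. Their minimum is a supersolution. It is also a subsolution, since it is $1$-Lipschitz for $D$. The identity
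\[
-J\nabla\Lambda\cdot\nabla\phi-\frac{\sigma^2}2|\nabla\phi|^2=-\frac{J^2}{2\sigma^2}\big(|\nabla v|^2-|\nabla\Lambda|^2\big),
\]
applied to test functions, gives \eqref{eq:HJ}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) The basin of $z_p$ is $\R^d$. By \eqref{eq:basin}, $K(t,y,x)=2\sigma^{-2}(\Lambda(x)-\Lambda(z_p))$ for all $t$ and $y$. By Lemma~\ref{lem:freeze}, $\P(|I_s-J|>\delta)\le e^{-M\gamma}$ for all $\delta,M>0$ and $n,\gamma$ large. Proposition~\ref{prop:restart} gives the result.

(ii) If $\theta=\infty$, or if each $\beta_{pq}$ is constant on $Z^0_q$, the limit is $-JG$. It solves \eqref{eq:HJ} by the preceding proof.

Otherwise, let $\hat J(g)=-\partial_gF(\theta,m,g)$. For $\theta>0$, this is the sum over $q$ of the means of $\beta_{pq}$ under weights proportional to $m^q_ze^{-\beta_{pq}(z)g/\theta}$. For $\theta=0$, it is the sum of the minima. In both cases $\Il\le\hat J(g)<J$ for $g>0$.

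Fix $t>0$ and $z\in Z^0$. We claim that $\lambda_{z'}t+V(z',z)>0$ for every other $z'\in Z$. This is clear if $z'$ is not a minimum. If it is one, every path from $z'$ to $z$ crosses a small sphere around $z'$ on which $\Lambda\ge\Lambda(z')+c$ for some $c>0$, so $V(z',z)\ge2c/\sigma^2$.

It follows from \eqref{eq:basin} that $G(t,x)=2\sigma^{-2}(\Lambda(x)-\Lambda(z))$ for $x$ near $z$. The limit $\phi$ is differentiable there, with $\nabla\phi=-2\sigma^{-2}\hat J(G)\nabla\Lambda$. The left-hand side of \eqref{eq:HJ} thus equals
\[
2\sigma^{-2}\,\hat J(G)\,\big(J-\hat J(G)\big)\,|\nabla\Lambda|^2,
\]
which is positive for $x\ne z$ near $z$. Hence $\phi$ is not a viscosity solution.
\end{proof}

\end{document}
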